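\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}

\title{An elementary proof of the generic uniqueness bound for the CANDECOMP/PARAFAC decomposition of unbalanced tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real tensors whose rank $R$ does not exceed their last dimension are studied. Kuo and Lee reduced the Candecomp/Parafac (CP) decomposition of such a tensor to a square polynomial system. They showed that the factors are generically isolated solutions when $R$ is at most a critical number $R^*$. We give a short proof for all orders $N\geqslant3$, valid for almost all factor matrices and almost all choices of the square system. We also prove that, for almost all factor matrices, the number of decompositions is one if $R<R^*$, finite if $R=R^*$, and infinite if $R>R^*$. This threshold is known. Our proof of it needs only linear algebra and the inverse function theorem, and uses neither the trisecant lemma nor the dimension theory of varieties.
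\end{abstract}

\section{Introduction}

The Candecomp/Parafac (CP) decomposition \cite{CC70,H70} separates multiway data into components, and is a standard tool in psychometrics, chemometrics and signal processing \cite{KB}. For $N\geqslant3$, it writes a tensor $\mathcal{A}\in\mathbb{R}^{I_1\times\cdots\times I_N}$ as a sum of outer products of real vectors,
\begin{equation}\label{cp}
\mathcal{A}=\sum_{r=1}^R\bx_r^{(1)}\circ\cdots\circ\bx_r^{(N-1)}\circ\mathbf{z}_r ,
\end{equation}
with as few terms as possible. This least number is the rank of $\mathcal{A}$. The matrices $[\bx_1^{(i)},\ldots,\bx_R^{(i)}]$ and $Z=[\mathbf{z}_1,\ldots,\mathbf{z}_R]$ are the factor matrices. Two decompositions are identified if they consist of the same rank-1 terms.

Kruskal's theorem \cite{K77} is the classical sufficient condition for uniqueness. Much larger ranks can be reached in the \emph{unbalanced} case $R\leqslant I_N$; see Strassen \cite{S83} and De Lathauwer \cite{DL06}. Put
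\begin{equation}\label{Rstar}
n=\prod_{i=1}^{N-1}I_i,\qquad m=\sum_{i=1}^{N-1}(I_i-1),\qquad R^*=n-m .
\end{equation}
Over $\mathbb{C}$, the threshold $R^*$ was established by Chiantini and Ottaviani \cite{CO} for $N=3$, and by Bocci, Chiantini and Ottaviani \cite[Section 8]{BCO} for all $N$. The essential point is that the span of fewer than $R^*$ general rank-1 tensors of size $I_1\times\cdots\times I_{N-1}$ contains no new rank-1 tensor. In \cite{BCO} this is deduced from the generalized trisecant lemma \cite[Proposition 2.6]{CC02}. Ranestad, Seigal and Wang \cite{RSW} derived a real version from the same lemma. Domanov and De Lathauwer proved generic uniqueness over $\mathbb{R}$ for third-order tensors by means of the fiber dimension theorem \cite[Corollary 1.7]{DD15}. Their later result \cite[Theorem 1]{DD16}, also based on algebraic geometry, applies to all orders.

Kuo and Lee \cite{KL} reduced the computation of \eqref{cp} to a square polynomial system, which they solved by homotopy continuation. Their main theorem says that for $R\leqslant R^*$ the factors are generically isolated solutions of this system. It is proved separately for $N=3$ and $N=4$ \cite[Theorems 3.8 and 4.2]{KL}. In that paper, finiteness for $R=R^*$ is conditional on all solutions being isolated, and uniqueness for $R<R^*$ is observed numerically \cite[Theorem 3.9 and Remark 3.10]{KL}.

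Here we prove all of these statements for every $N\geqslant3$. Let $R\leqslant\min\{I_N,n\}$. (The condition $R\leqslant n$ loses nothing, as no tensor of this size has rank above $n$.) For Lebesgue almost all real factor matrices, the tensor \eqref{cp} has rank $R$, and:
\begin{itemize}
\item[(i)] if $R\leqslant R^*$, the normalized factors are nonsingular, hence isolated, solutions for almost every choice of the square system;
\item[(ii)] if $R<R^*$, the CP decomposition is unique;
\item[(iii)] if $R=R^*$, there are finitely many CP decompositions;
\item[(iv)] if $R>R^*$, there are infinitely many real CP decompositions.
\end{itemize}

The proof has two ingredients. For (i) and (iv), we check that one matrix has full rank by specializing its columns to distinct coordinate vectors. Such a specialization is also used in \cite[Lemma 2.2]{KL}. Applied directly to the derivative of the Kronecker product, it removes the changes of basis, the block partitions and the auxiliary linear systems of \cite{KL}, and it does not depend on the order.

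For (ii) and (iii), we show that a new rank-1 tensor would express $n$ entries of a factor matrix through $m+R$ parameters. The idea of solving for some columns and counting the remaining parameters appears in \cite{DD15}, which is the closest earlier work. We apply it to a matrix flattening, which covers all orders, and we remove the scaling freedom beforehand. There are then no fibers to estimate. A count of monomials gives both uniqueness and finiteness, directly for real factors. The argument relies on one factor being unconstrained, so it does not reprove the trisecant lemma for other varieties.

Section 2 contains two preliminary lemmas. Section 3 proves (i)--(iv) and deduces the correctness of the homotopy method for almost all data. Section 4 specializes the results to the orders treated in \cite{KL}.

\section{Notations and preliminaries}

Let $d=N-1$. After reordering the first $d$ modes we assume $I_d\geqslant2$; this excludes only the trivial case $n=1$, in which $\mathcal{A}$ is a vector. We write $\be_j$ for the $j$th coordinate vector, $\mathcal{N}(A)$ for the null space of $A$, and $\otimes$ for the Kronecker product. For a tuple $\bx=(\bx^{(1)},\ldots,\bx^{(d)})$ of real or complex vectors of lengths $I_1,\ldots,I_d$, let
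\[
\kappa(\bx)=\bx^{(d)}\otimes\cdots\otimes\bx^{(1)} .
\]
A nonzero vector of this form is a \emph{product vector}. Let $D(\bx)$ be the $n\times m$ matrix of partial derivatives of $\kappa$ with respect to the entries $x^{(i)}_j$ with $j\geqslant2$. Thus its column $(i,j)$ is $\kappa(\bx)$ with the factor $\bx^{(i)}$ replaced by $\be_j$.

We call real tuples $\bx_1,\ldots,\bx_R$ \emph{generic} if no nonzero polynomial with rational coefficients vanishes at the list of all their entries. There are countably many such polynomials, and each vanishes on a set of measure zero. Hence almost all choices of $\bx_1,\ldots,\bx_R$ are generic.

\begin{Lemma}\label{rank}
Let $\bx_1,\ldots,\bx_R$ be generic and let $\bp_r=\kappa(\bx_r)$.
\begin{itemize}
\item[(i)] Any $n$ or fewer of the $\bp_r$ are linearly independent.
\item[(ii)] If $r\leqslant k\leqslant\min\{R,R^*\}$, then $[D(\bx_r),\bp_1,\ldots,\bp_k]$ has full column rank.
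\end{itemize}
\end{Lemma}

\begin{proof}
The minors are integer polynomials in the entries, so it is enough to find one choice of tuples that gives full rank. All coordinate vectors of $\mathbb{R}^n$ are product vectors, which gives (i). For (ii), take $\bx_r=(\be_1,\ldots,\be_1)$. Then $\bp_r$ and the columns of $D(\bx_r)$ are $m+1$ distinct coordinate vectors. As $k-1\leqslant n-m-1$, the other $k-1$ columns can be chosen as distinct coordinate vectors not yet used.
\end{proof}

The second lemma is a classical fact, given with its classical proof.

\begin{Lemma}\label{count}
Let $f_0,\ldots,f_k$ be rational functions of $k$ variables over a field $\mathbb{F}$. Then $H(f_0,\ldots,f_k)=0$ for some nonzero polynomial $H$ over $\mathbb{F}$.
\end{Lemma}

\begin{proof}
Write $f_i=g_i/g$, with $g$ and all $g_i$ of degree at most $\delta$. The $(\nu+1)^{k+1}$ products $g^{(k+1)\nu}f_0^{\alpha_0}\cdots f_k^{\alpha_k}$, $0\leqslant\alpha_i\leqslant\nu$, are polynomials of degree at most $(k+1)\nu\delta$. Such polynomials form a space of dimension $O(\nu^k)$, so the products are linearly dependent for large $\nu$.
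\end{proof}

\section{The $N$th-order tensor}

\subsection{Isolated solutions and generic uniqueness}

Let $\mathcal{A}$ be given by the sum \eqref{cp}, and put $\bx_r=(\bx_r^{(1)},\ldots,\bx_r^{(d)})$ and $\bp_r=\kappa(\bx_r)$. Our standing assumption is
\begin{equation}\label{ass}
R\leqslant\min\{I_N,n\},\qquad \bx_1,\ldots,\bx_R\text{ are generic},\qquad \mathrm{rank}(Z)=R .
\end{equation}
For such $R$, it holds for almost all factor matrices. The matricization of $\mathcal{A}$ along its last mode is
\[
T=[\bp_1,\ldots,\bp_R]Z^\top\in\mathbb{R}^{n\times I_N}.
\]
Its column space is $L=\mathrm{span}\{\bp_1,\ldots,\bp_R\}$, which has dimension $R$ by Lemma \ref{rank}(i). The following reduction is standard; compare \cite{BCO,DL06,KL}.

\begin{Lemma}\label{basis}
Assume \eqref{ass}. Then $\mathrm{rank}(\mathcal{A})=R$, and the CP decompositions of $\mathcal{A}$ correspond bijectively to the bases of $L$ consisting of real product vectors, taken up to order and scaling.
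\end{Lemma}

\begin{proof}
An expression of $\mathcal{A}$ with $k$ terms is a factorization $T=[\bq_1,\ldots,\bq_k]\widetilde Z^\top$ with product vectors $\bq_j$. Their span contains $L$. Hence $k\geqslant R$, and for $k=R$ they form a basis of $L$. Conversely, a basis of $L$ determines $\widetilde Z$ uniquely. Rescaling $\bq_j$ leaves the $j$th term unchanged, and that term determines $\bq_j$ up to scale.
\end{proof}

We next recall the system of Kuo and Lee. Let the columns of $B\in\mathbb{R}^{n\times(n-R)}$ be a basis of $\mathcal{N}(T^\top)$, so that $L=\mathcal{N}(B^\top)$. Fix any $\bc_i\in\mathbb{R}^{I_i}$ with $\bc_i^\top\bx_r^{(i)}\neq0$ for all $i$ and $r$. The normalized tuples $\hat\bx_r$, defined by $\hat\bx_r^{(i)}=\bx_r^{(i)}/(\bc_i^\top\bx_r^{(i)})$, solve
\begin{equation}\label{full}
B^\top\kappa(\bx)=\mathbf{0},\qquad \bc_i^\top\bx^{(i)}=1\quad(1\leqslant i\leqslant d).
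\end{equation}
There are $m+d$ unknowns. If $R\leqslant R^*$, then $n-R\geqslant m$, and one obtains a square system by selecting $m$ vectors in $\mathcal{N}(T^\top)$. Write them as the columns of $U=BC$, where $C\in\mathbb{R}^{(n-R)\times m}$, and set
\begin{equation}\label{square}
P(\bx)=\big(U^\top\kappa(\bx),\ \bc_1^\top\bx^{(1)}-1,\ \ldots,\ \bc_d^\top\bx^{(d)}-1\big).
\end{equation}

\begin{Theorem}\label{isolated}
Assume \eqref{ass} and $R\leqslant R^*$. For almost every $C$, the Jacobian of $P$ is invertible at each of $\hat\bx_1,\ldots,\hat\bx_R$. In particular, these solutions of $P(\bx)=\mathbf{0}$ are isolated in $\mathbb{C}^{m+d}$. If $R=R^*$, this holds for every invertible $C$.
\end{Theorem}

\begin{proof}
Fix $r$ and let $G=B^\top D(\hat\bx_r)$. Normalization only rescales the columns of $D(\bx_r)$. By Lemma \ref{rank}(ii) these columns are independent modulo $L=\mathcal{N}(B^\top)$, so $G$ has full column rank. The polynomial $\det(C^\top G)$ is therefore nonzero at $C=G$, and hence for almost every $C$. If $R=R^*$, then $G$ is square and every invertible $C$ will do.

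Take such a $C$, and let $\bh=(\bh^{(1)},\ldots,\bh^{(d)})$ be in the kernel of the Jacobian at $\hat\bx_r$. The first entry of $\hat\bx_r^{(i)}$ is nonzero, so we can write $\bh^{(i)}=\lambda_i\hat\bx_r^{(i)}+(0,\bg_i)$, with $\bg=(\bg_1,\ldots,\bg_d)\in\mathbb{R}^m$. The derivative of $\kappa$ in the direction $\bh$ is
\[
(\lambda_1+\cdots+\lambda_d)\,\kappa(\hat\bx_r)+D(\hat\bx_r)\bg .
\]
Multiplying by $U^\top$ gives $C^\top G\bg=\mathbf{0}$, so $\bg=\mathbf{0}$. The last $d$ rows of the Jacobian now give $\lambda_i=\bc_i^\top\bh^{(i)}=0$. Thus $\bh=\mathbf{0}$.
\end{proof}

We now ask which other product vectors lie in $L$.

\begin{Theorem}\label{unique}
Assume \eqref{ass}, and let $L_{\mathbb{C}}$ be the complex span of $L$.
\begin{itemize}
\item[(i)] If $R<R^*$, every product vector in $L_{\mathbb{C}}$ is a multiple of some $\bp_r$, and the CP decomposition of $\mathcal{A}$ is unique.
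\item[(ii)] If $R=R^*$, then $L_{\mathbb{C}}$ contains finitely many product vectors up to scaling, and the number of CP decompositions of $\mathcal{A}$ is finite.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma \ref{basis}, only the claims about product vectors need proof. Let $\ell=n/I_d$. Reshape $\kappa(\bx)$ into the $\ell\times I_d$ matrix $\bw\by^\top$, where $\bw=\bx^{(d-1)}\otimes\cdots\otimes\bx^{(1)}$ and $\by=\bx^{(d)}$. Likewise reshape $\bp_r$ into $\bw_r\by_r^\top$. Lemma \ref{rank}(i), applied to fewer modes, shows that any $\ell$ or fewer of the $\bw_r$ are independent, and so are any two of the $\by_r$.

Suppose that $\kappa(\bx)\in L_{\mathbb{C}}$ is not a multiple of any $\bp_r$. Scale each $\bx^{(i)}$ so that one of its entries is $1$, which leaves $m$ other entries in $\bx$. Then
\[
\bw\by^\top=\sum_{r=1}^Ra_r\bw_r\by_r^\top ,
\]
with at least two nonzero coefficients $a_r$. In fact more than $\ell$ are nonzero. Otherwise the $\bw_r$ that occur would be independent, and the rank of the sum would equal the dimension of the span of the $\by_r$ that occur, which is at least two. So we may renumber to have $a_1\cdots a_\ell\neq0$, and solve for $\by_1,\ldots,\by_\ell$:
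\begin{equation}\label{key}
[\by_1,\ldots,\by_\ell]^\top=\mathrm{diag}(a_1,\ldots,a_\ell)^{-1}\,[\bw_1,\ldots,\bw_\ell]^{-1}\Big(\bw\by^\top-\sum_{r>\ell}a_r\bw_r\by_r^\top\Big).
\end{equation}

Let $\eta\in\mathbb{R}^n$ list the entries on the left. Let $\mathbb{F}$ be the field generated over $\mathbb{Q}$ by all other entries of $\bx_1,\ldots,\bx_R$. By genericity, after clearing denominators,
\begin{equation}\label{free}
\text{no nonzero polynomial over $\mathbb{F}$ vanishes at $\eta$.}
\end{equation}
Let $\tau\in\mathbb{C}^{m+R}$ list $a_1,\ldots,a_R$ and the $m$ other entries of $\bx$. Then \eqref{key} reads $\eta=f(\tau)$, where $f=(f_1,\ldots,f_n)$ consists of rational functions over $\mathbb{F}$ in variables $t_1,\ldots,t_{m+R}$. Their only denominators are $t_1,\ldots,t_\ell$, which are nonzero at $\tau$.

(i) Here $m+R<n$. Lemma \ref{count} gives a nonzero polynomial $H$ over $\mathbb{F}$ with $H(f)=0$. Evaluating at $\tau$ yields $H(\eta)=0$, contrary to \eqref{free}.

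(ii) Here $m+R=n$. The data $\mathbb{F}$, $\eta$ and $f$ depend only on the renumbering and on the positions of the entries set to $1$. There are finitely many such choices, so fix one. For each $j$, Lemma \ref{count} gives a nonzero polynomial $H_j$ over $\mathbb{F}$ with $H_j(f,t_j)=0$. Thus $\tau_j$ is a root of the univariate polynomial $H_j(\eta,\cdot)$, which is nonzero by \eqref{free}. Hence only finitely many $\tau$, and so only finitely many $\bx$, can occur.
\end{proof}

Above the critical number, the matrix of Lemma \ref{rank}(ii) produces a curve of decompositions.

\begin{Theorem}\label{infinite}
Assume \eqref{ass} and $R>R^*$. Then the number of real CP decompositions of $\mathcal{A}$ is infinite.
\end{Theorem}

\begin{proof}
Let $\bx$ range over the real tuples whose $d$ vectors have the same first entries as those of $\bx_1$. The map
\[
(\bx,a_1,\ldots,a_{R^*})\longmapsto\kappa(\bx)-\sum_{r=1}^{R^*}a_r\bp_r\in\mathbb{R}^n
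\]
has $m+R^*=n$ variables and vanishes at $(\bx_1,1,0,\ldots,0)$. Its Jacobian there is $[D(\bx_1),-\bp_1,\ldots,-\bp_{R^*}]$, which is invertible by Lemma \ref{rank}(ii). By the inverse function theorem, the map takes the value $t\bp_R$ near this point for all small $t$. We obtain real product vectors
\[
\bq(t)=\sum_{r=1}^{R^*}a_r(t)\bp_r+t\bp_R,\qquad a_1(t)\to1\ \text{ as }t\to0 .
\]
For small $t$, the vectors $\bq(t),\bp_2,\ldots,\bp_R$ form a basis of $L$. The ratio $t/a_1(t)$ takes infinitely many values, and therefore so does the direction of $\bq(t)$. Now apply Lemma \ref{basis}.
\end{proof}

This completes the proof of statements (i)--(iv) of the introduction.

\subsection{Recovering the decompositions by homotopy method}

Let $R\leqslant R^*$. Following \cite{KL}, form a starting system $Q$ by replacing the first $m$ components of \eqref{square} with
\[
\prod_{i=1}^d\alpha_{ji}^\top\bx^{(i)},\qquad j=1,\ldots,m .
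\]
For almost all vectors $\alpha_{ji}$, a nonzero $\bx^{(i)}$ annihilates at most $I_i-1$ of the forms in mode $i$. A solution of $Q=\mathbf{0}$ therefore amounts to dividing the $m$ equations into groups of sizes $I_1-1,\ldots,I_d-1$ and solving one nonsingular linear system in each mode. This gives
\[
M=\frac{m!}{(I_1-1)!\cdots(I_d-1)!}
\]
solutions. They are nonsingular, since exactly one factor of each product vanishes. Moreover, $M$ is the coefficient of $\prod_i\lambda_i^{I_i}$ in $(\sum_i\lambda_i)^m\prod_i\lambda_i$, which is the multi-homogeneous B\'ezout number of $P$ and $Q$. As in \cite{KL}, we quote the general theorem on path following. It was not used in subsection 3.1.

\begin{Theorem}[\cite{SW}]\label{paths}
Let $P$ and $Q$ be square polynomial systems with the same multi-homogeneous structure, and let the number of nonsingular solutions of $Q=\mathbf{0}$ equal the associated B\'ezout number. For all but finitely many $\gamma\in\mathbb{C}$ with $|\gamma|=1$, these solutions continue along smooth solution paths of $(1-t)\gamma Q+tP=\mathbf{0}$ for $0\leqslant t<1$. Each isolated solution of $P=\mathbf{0}$ is the limit of one of these paths as $t\to1$.
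\end{Theorem}

\begin{Corollary}\label{alg}
Assume \eqref{ass} and $R\leqslant R^*$. Let $S$ be the set of real endpoints of the $M$ paths that satisfy \eqref{full}, and let $s=|S|\leqslant M$. The following hold for almost all $\bc_i$, $C$, $\alpha_{ji}$ and $\gamma$.
\begin{itemize}
\item[(i)] If $R<R^*$, then $S=\{\hat\bx_1,\ldots,\hat\bx_R\}$.
\item[(ii)] If $R=R^*$, all solutions of $P=\mathbf{0}$ are isolated. The CP decompositions of $\mathcal{A}$ correspond to the linearly independent $R$-element subsets of $\kappa(S)$, so there are at most $\binom{s}{R}$ of them.
\end{itemize}
\end{Corollary}

\begin{proof}
By Theorem \ref{unique}, $L_{\mathbb{C}}$ contains finitely many product vectors up to scaling. For almost all $\bc_i$, each is represented by exactly one solution of \eqref{full}. If $R<R^*$, these solutions are the $\hat\bx_r$, which are isolated zeros of $P$ by Theorem \ref{isolated}. If $R=R^*$, then $P=\mathbf{0}$ is equivalent to \eqref{full}, so it has finitely many solutions. In both cases Theorem \ref{paths} shows that every solution of \eqref{full} is an endpoint. Lemma \ref{basis} finishes the proof.
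\end{proof}

\section{The third-order and fourth-order tensors}

For an $I\times J\times K$ tensor we have
\[
R^*=(I-1)(J-1)+1,\qquad M=\binom{I+J-2}{I-1}.
\]
If the columns of $U$ are reshaped into $I\times J$ matrices $\mathsf{U}_j$, the first $m=I+J-2$ components of \eqref{square} become the bilinear forms $\bx^\top\mathsf{U}_j\by$ of \cite{KL}. Theorem \ref{isolated}, Corollary \ref{alg}(ii) and Theorem \ref{infinite} then give Theorems 3.8, 3.9 and 3.11 of \cite{KL}, and Theorem \ref{unique}(i) proves the uniqueness reported in Remark 3.10 there. For a fourth-order tensor with first dimensions $I,J,K$, we have $R^*=IJK-I-J-K+3$, and Theorem \ref{isolated} gives Theorem 4.2 of \cite{KL}.

In \cite{KL} the columns of $U$ are described as an arbitrary linearly independent set in the null space, and the conclusion is asserted generically. For $R=R^*$, Theorem \ref{isolated} does allow every such set. For $R<R^*$, the word ``generically'' has to cover the choice of $U$ as well, as the next example shows.

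\medskip
\noindent\textbf{Example 1}: Let $\mathcal{A}=\bx_1\circ\by_1\circ\mathbf{z}_1$ be any rank-1 tensor with $I=J=3$, so that $m=4$ and $R^*=5$. Let $\mathbf{u}_1,\mathbf{u}_2$ be a basis of $\bx_1^\perp$ and let $\mathbf{v}_1,\mathbf{v}_2$ be a basis of $\by_1^\perp$. The four vectors $\mathbf{v}_j\otimes\mathbf{u}_i$ are independent and lie in $\mathcal{N}(T^\top)$. They give the equations $(\mathbf{u}_i^\top\bx)(\mathbf{v}_j^\top\by)=0$, which hold for every $\by$ when $\bx$ is a multiple of $\bx_1$. The normalized factors thus lie in a plane of solutions of the square system. Hence ``almost every $C$'' in Theorem \ref{isolated} cannot be replaced by ``every $C$ of full column rank''.

\end{document}
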